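# When is an even number of aisles optimal under S-shaped routing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the parity of the optimal number of aisles $k$ in a single-block warehouse with random storage, S-shaped routing and a fixed total aisle length. For geometric order sizes with mean $\mu$ we prove that no odd $k$ with $3\le k\le\mu-1$ minimizes the expected picking time, whatever the dimensions of the warehouse. This is asymptotically sharp: the smallest odd $k\ge3$ that is optimal for some dimensions equals $\mu+(\log 4+o(1))\mu/\log\mu$ as $\mu\to\infty$. For general order sizes and large $k$ we show that the preference for even numbers comes from orders with about $k\log k$ items or more. A fraction $2/k$ of such orders already rules out an odd $k$. For deterministic and shifted Poisson order sizes with large mean, no $k$ between $3$ and $(1-o(1))\mu$ is optimal, and both parities occur beyond that range. For geometric order sizes with large mean, the threshold $k\sim\mu$ carries over to the two-moment approximation of the order-lead time, at loads bounded away from one.

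## 1 Introduction

A given amount of storage can be arranged in a few long aisles or in many short ones. Under S-shaped routing this choice has a peculiar feature. A picker who visits an odd number of aisles has to turn around in the last one, so an odd number of aisles can be expensive.

Engels et al. (2022a) derived exact moments of the picking time for general order size distributions and used them to compare layouts. Their results for S-shaped routing show a sawtooth pattern, from which they conclude that an even number of aisles is optimal. This cannot always be true: for single-item orders, every number of aisles is optimal for suitable dimensions. We therefore ask: *given the order size distribution, which odd numbers of aisles can be optimal at all?*

The answer rests on a comparison of two scales. Moving one aisle away from the optimum changes the smooth part of the route length by a relative amount of order $1/k^2$. The penalty for an odd $k$ is of order $1/k$, but it is systematic only for orders that visit nearly every aisle, and these have about $k\log k$ items or more. Hence the bulk of the order size distribution determines where the optimum lies, while a tail of probability about $1/k$ determines its parity. Theorems 5.1 and 5.2 make this precise for large $k$, with matching constants.

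For geometric order sizes we obtain a rule that needs no asymptotics. If $3\le k\le\mathbb E[M]-1$, where $M$ is the order size, then an odd $k$ is always beaten by $k-1$ or $k+1$ (Theorem 5.3). If $\mathbb E[M]\ge14$, every odd $k\ge 3$ is beaten either by a neighbouring layout or by a switch to largest gap routing (Corollary 5.3.1).

The paper is organized as follows. Section 2 reviews the literature and Section 3 describes the model. Section 4 contains preliminary results and Section 5 the main theorems. Sections 6 and 7 treat numerical examples and the order-lead time, and Section 8 concludes. The text explains the idea behind each statement; the proofs are in the Appendix.

## 2 Literature review

Hall (1993) approximated the route lengths of the common heuristics and used them to study the shape of a warehouse. Roodbergen and Vis (2006) optimized the number of aisles for a fixed order size. Their experiments already point to even numbers of aisles, and to two aisles in particular, at high pick densities. Roodbergen et al. (2008) considered multiple blocks.

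Exact route lengths were obtained by Dijkstra and Roodbergen (2017) and Engels et al. (2022a). The latter express the probability of visiting an odd number of aisles as an alternating sum, from which its sign and size relative to $1/2$ are hard to read off. Like Chew and Tang (1999), they also assess designs by an approximation of the order-lead time. In the layout studies above, the preference for even numbers is a numerical observation. We are not aware of an earlier result that establishes its range of validity.

We borrow three ideas. The number of empty cells in a random allocation is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982; the method goes back to Harper, 1967). This number is approximately Poisson when about $k\log k$ balls are placed in $k$ cells (Erdős and Rényi, 1961). Finally, Poisson order sizes make the aisles independent, as exploited by Engels et al. (2022b) for return routing.

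## 3 The warehouse model

We use the model of Engels et al. (2022a). There are $k$ aisles of length $L/k$, spaced $w_a$ apart, between a front and a back cross-aisle. The depot is at the front of aisle 1. An order has $M\ge1$ items, with probability generating function $P_M$ and mean $\mu$. The items have independent uniform locations. The picker walks at speed $v$, and the pick times $P_i$ are i.i.d. and independent of the order.

Let $J$ be the number of non-empty aisles and $k^+$ the last of them. Let $A$ be the depth of the furthest item in aisle $k^+$, as a fraction of the aisle length. With $\varepsilon=2w_a/L$, the picking time under S-shaped routing is
$$T_k=\sum_{i=1}^M P_i+\frac Lv Z_k,\qquad Z_k=\frac{J+\mathbb 1\{J\text{ odd}\}(2A-1)}{k}+\varepsilon(k^+-1).\tag{1}$$
We write
$$f_k=\mathbb E[Z_k]=s_k+\varepsilon c_k,$$
where $s_k$ is the mean of the first term of $Z_k$ and $c_k=\mathbb E[k^+-1]$. We call $k$ *optimal* if it minimizes $f_k$, and *attainable* if it is optimal for some $\varepsilon>0$. Attainability depends only on the distribution of $M$.

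**Remark.** A single aisle is optimal when $\varepsilon$ is large, so our question concerns odd $k\ge3$.

It is convenient to place the aisles end to end on $(0,1)$. If $U$ is the largest item position, then
$$k^+-1+A=kU.\tag{2}$$
In particular, $c_k$ increases with $k$. We write $\Delta^2x_k=x_{k+1}-2x_k+x_{k-1}$. An optimal $k\ge 2$ satisfies $\Delta^2f_k\ge0$.

## 4 Preliminaries

The proofs for this section are in Appendix A. All $O$- and $o$-terms in this section are uniform in the distribution of $M$.

### 4.1 The smooth part of the route length

Define $\varphi(x)=P_M(1-1/x)$, $u=\mathbb E[U]\ge\frac12$ and
$$b_k=\mathbb E[2A-1],\qquad e_k=\mathbb E[(-1)^J(2A-1)],\qquad C_x=\tfrac12\mathbb E\Big[\frac Mx\Big(2-\frac Mx\Big)e^{-M/x}\Big].$$
The following lemma shows that only $e_k$ can oscillate on the scale that matters.

**Lemma 4.1.** *We have*
$$s_k=1-\varphi(k)+\frac{b_k-e_k}{2k}\ \ge\ 1-\varphi(k),\qquad c_k=uk-\frac{1+b_k}2.\tag{3}$$
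*Furthermore, $b_k-b_{k-1}=O(1/k)$, $\Delta^2b_k=O(1/k^2)$ and, as $x\to\infty$,*
$$x\varphi'(x)=\mathbb E\big[\tfrac Mxe^{-M/x}\big]+o(1),\qquad x^2\varphi''(x)=-2C_x+o(1).$$
*Consequently,*
$$s_k-s_{k-1}=O(1/k),\qquad c_k-c_{k-1}=u+O(1/k),\qquad\Delta^2c_k=O(1/k^2).\tag{4}$$

### 4.2 Parity in the occupancy problem

The next lemma is a version of the result of Vatutin and Mikhailov (1982), together with a variance bound.

**Lemma 4.2.** *Throw $m$ balls independently, each landing in any one of $n$ given cells with probability $p$ per cell, where $np<1$. The number $K$ of empty cells among these $n$ is distributed as a sum of independent Bernoulli variables with parameters $p_1,\dots,p_n$. With $N\sim\mathrm{Bin}(m,p)$,*
$$\mathbb E[(-1)^K]=\prod_i(1-2p_i),\qquad\big|\mathbb E[(-1)^K]\big|\le\exp\{-2n\,\mathbb P(N=0)\mathbb P(N\ge2)\}.$$

Small orders therefore contribute a term that hardly depends on $k$, and orders of intermediate size visit an odd number of aisles with probability almost exactly $1/2$. For large orders $K$ is nearly Poisson, which leads to
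$$\gamma_k(m)=\exp\big(-2ke^{-m/k}\big).$$

**Proposition 4.3.** *Let $M=m$. As $k\to\infty$, uniformly in $m\ge1$,*
$$k^2\Delta^2\Big(\frac{e_k}{k}\Big)=-4(-1)^kk\gamma_k(m)\,(1+o(1))+o(1).\tag{5}$$
*Moreover, for $|j-k|\le k^{2/3}$,*
$$\gamma_j(m)=\gamma_k(m)\big(1+O(k^{-1/10})\big)+O(k^{-3}).\tag{6}$$

### 4.3 Geometric order sizes

A geometric order size on $\{1,2,\dots\}$ is a mixed Poisson variable conditioned to be positive. This gives exact formulas in terms of
$$h(\lambda)=\coth\frac\lambda2-\frac2\lambda,\qquad\tau(y)=\frac1y+\frac1{y+1}-2\log\Big(1+\frac1y\Big).$$

**Lemma 4.4.** *The function $h$ is concave and increases from $0$ to $1$. It is convex as a function of $1/\lambda$ and as a function of $q=e^{-\lambda}$; in particular $h\le1-q$.*

*If $M$ is geometric with mean $\mu=\nu+1>1$, then $c_k=\sum_{j<k}\mu j/(k+\nu j)$ is concave in $k$, and*
$$\frac\nu\mu s_k=\frac\nu{\nu+k}+\frac1{2\nu}\int_0^\infty e^{-k\lambda/\nu}h(\lambda)\big(1-(2e^{-\lambda}-1)^k\big)\,d\lambda=\frac\nu{\nu+k}+\frac1\nu\sum_i\alpha_i\,\tau\Big(i+\frac k\nu\Big),\tag{7}$$
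*where the $\alpha_i$ are defined by $\sum_i\alpha_iq^i=\sum_{j<k}(2q-1)^j$.*

## 5 Results

The proofs for this section are in Appendix B.

### 5.1 General order sizes

The strength of the parity effect is measured by
$$\theta_k=k\,\mathbb E\big[\exp(-2ke^{-M/k})\big].$$
It competes with the curvature $C_k$.

**Theorem 5.1 (General order sizes).** *As $k\to\infty$, uniformly over all order size distributions,*
$$\Delta^2s_k=\frac2{k^2}\Big\{C_k+(-1)^k\theta_k+o(1+\theta_k)\Big\}.\tag{8}$$
*For every $\delta>0$ there is a $k_0$, independent of the distribution, such that no odd $k\ge k_0$ with $\theta_k\ge C_k+\delta$ is attainable.*

We always have $C_k\le(\sqrt2-1)e^{\sqrt2-2}<0.231$. Also $\theta_k\ge e^{-2}k\,\mathbb P(M\ge k\log k)$, and $2e^{-2}>0.27$. This gives:

**Corollary 5.1.1.** *There is an absolute constant $k_0$ such that no odd $k\ge k_0$ with $\mathbb P(M\ge k\log k)\ge2/k$ is attainable.*

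For a converse we must compare $k$ with distant layouts as well. Consider a sequence of order size distributions and integers $k\to\infty$ such that $M/k$ converges in distribution to $\Lambda\in(0,\infty)$. The limiting within-aisle distance for $xk$ aisles is
$$\sigma(x)=1-\mathbb E[e^{-\Lambda/x}],\qquad\sigma(0)=1,$$
and $C_k\to C:=\sigma''(1)/2$.

**Theorem 5.2 (Converse).** *Suppose that $\limsup\theta_k<C$, and that the tangent to $\sigma$ at $1$ lies strictly below $\sigma$ at all other points of $[0,\infty)$. Then eventually $k$ is attainable. The values of $\varepsilon$ for which $k$ is optimal form an interval of length*
$$\frac2{k^2}\big\{C+(-1)^k\theta_k+o(1)\big\},$$
*and in the interior of this interval $k$ is the only optimum.*

Thus odd and even layouts are equally favoured when $\theta_k\to0$. The odd intervals shrink linearly as $\theta_k$ grows, and they vanish at $\theta_k=C$.

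### 5.2 Geometric order sizes

**Theorem 5.3 (Geometric order sizes).** *Let $M$ be geometric on $\{1,2,\dots\}$ with mean $\mu$.*

*(a) If $k$ is odd and $3\le k\le\mu-1$, then for all $L$, $w_a$ and $v$,*
$$\mathbb E[T_k]>\tfrac12\big(\mathbb E[T_{k-1}]+\mathbb E[T_{k+1}]\big).$$

*(b) As $\mu\to\infty$, the smallest attainable odd $k\ge3$ equals*
$$\mu+(\log4+o(1))\frac{\mu}{\log\mu}.$$

Part (a) uses that the parity terms in the second difference of (7) combine into a perfect square. For part (b), $\theta_k\approx\frac12k^{1-k/\mu}$ has to be compared with $C=1/8$.

The odd layouts that survive have at most about one pick per aisle, and there S-shaped routing is a poor choice.

**Corollary 5.3.1.** *Let $M$ be geometric with $\mu\ge14$, and let $k\ge3$ be odd. The expected picking time of S-shaped routing with $k$ aisles is strictly reduced by using $k-1$ or $k+1$ aisles, or by using largest gap routing with $k$ aisles.*

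### 5.3 Negative binomial, Poisson and deterministic order sizes

For $0<r<\infty$, let $M-1$ be Poisson with a gamma distributed mean of shape $r$ and expectation $\mu-1$. The case $r=1$ is the geometric distribution. By $r=\infty$ we mean either the shifted Poisson or the deterministic distribution.

**Theorem 5.4 (Effect of the order size distribution).** *Fix $r\in(0,\infty]$ and $\delta>0$. For all sufficiently large $\mu$:*

*(i) no $k$ with $3\le k\le(1-\frac1r-\delta)\mu$ is attainable;*

*(ii) no odd $k$ with $3\le k\le(\frac1r-\delta)\mu$ is attainable;*

*(iii) every $k$ with $\big(\max\{\frac1r,1-\frac1r\}+\delta\big)\mu\le k\le\mu/\delta$ is attainable.*

The first odd optimum beyond one aisle thus lies at about $\mu\max\{1/r,1-1/r\}$, and two different mechanisms are at work. For $r>2$ the optimum jumps over all intermediate layouts, odd or even, and lands where parity no longer matters. For $r<2$ it passes through a range of length proportional to $\mu$ in which it is always even. That this range is really visited follows from (12) in Appendix B.

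## 6 Numerical results

*A check of the formulas.* Take geometric order sizes with $\mu=18$, and $L=100$ m, $w_a=2.5$ m, $v=0.83$ m/s, $\mathbb E[P]=5$ s. Lemma 4.4 gives the following values.

| $k$ | $s_k$ | $c_k$ | $\mathbb E[T_k]$ (sec) |
|---|---|---|---|
| 2 | 0.9584 | 0.9474 | 211.18 |
| 3 | 1.0642 | 1.8730 | 229.50 |
| 4 | 0.8696 | 2.7863 | 211.55 |

The last column agrees with Table 3 of Engels et al. (2022a). By Theorem 5.3, none of $k=3,5,\dots,17$ becomes optimal under any change of $L$ or $w_a$.

*An odd optimum.* Take geometric order sizes with $\mu=3$, and $\varepsilon=0.2$. Then $f_1,\dots,f_4$ equal $1.352$, $0.934$, $0.922$ and $0.944$. For $k\ge5$ we have $f_k\ge3/(k+2)+0.2c_k>0.97$. Three aisles are optimal, so $\mu-1$ cannot be replaced by $\mu$ in Theorem 5.3(a).

## 7 Order-lead time analysis

Let orders arrive at rate $\alpha$ at $c$ pickers, and put $\rho_k=\alpha\mathbb E[T_k]/c$. Engels et al. (2022a) approximate the mean order-lead time by the two-moment formula for the M/G/$c$ queue. It can be written as
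$$R_k=\mathbb E[T_k]+\alpha g(\rho_k)\mathbb E[T_k^2],\qquad g(\rho)=\frac{Q(\rho)}{2c^2\rho(1-\rho)},\tag{9}$$
where $Q$ is the M/M/$c$ waiting probability. We set $R_k=\infty$ if $\rho_k\ge1$.

The second moment can change the optimal layout. It does not move the parity threshold to first order, because its own parity term also favours even $k$. The proof is in Appendix C.

**Theorem 7.1 (Order-lead time).** *Fix $c$, $\rho_0<1$, $\delta\in(0,1)$ and $V$. For geometric order sizes with sufficiently large mean $\mu$, the following holds for all $L,w_a,v,\alpha$ and all pick times with $\mathbb E[P^2]\le V\mathbb E[P]^2$. No odd $k$ with $3\le k\le(1-\delta)\mu$ and $\rho_k\le\rho_0$ minimizes $R_k$.*

*Conversely, every $k$ with $(1+\delta)\mu\le k\le\mu/\delta$ minimizes $R_k$ for a suitable $w_a/L$ and all sufficiently small $\alpha$.*

## 8 Conclusion

For large $k$, the preference of S-shaped routing for an even number of aisles is a property of the upper tail of the order size distribution. For geometric order sizes it holds whenever $3\le k\le\mu-1$, and it ends just beyond $k=\mu$. For Poisson and deterministic order sizes with large mean, the optimum jumps over the range in which parity would matter.

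Theorem 5.3(a) and its corollary hold for the explicit parameter values stated. The other main results are asymptotic, and Theorem 7.1 concerns the approximation (9) rather than the exact lead time. Class-based storage and multi-block warehouses remain open.

## A Proofs of statements: Section 4

**Proof of Lemma 4.1.** The identities in (3) follow from (1), (2) and $\mathbb E[J]=k(1-\varphi(k))$. The inequality holds because, given the numbers of items in the aisles, $2A-1$ has mean $(n-1)/(n+1)\ge0$, where $n$ is the number in aisle $k^+$.

By linearity it suffices to prove the estimates uniformly for $M=m$. For $m=1$ we have $b_k=0$, and for $m=2$ we have $b_k=1/(3k)$. For $m\ge3$, the variable $1-U$ has density $\psi(z)=m(1-z)_+^{m-1}$. With $\{y\}$ the fractional part of $y$, we get $b_k=b(k)$, where
$$b(x)=\int_0^\infty(1-2\{y\})\,x^{-1}\psi(y/x)\,dy.$$
Since $\int\psi=\int z|\psi'|=1$ and $\int z^2|\psi''|=2$, differentiation under the integral gives $|b'(x)|\le2/x$ and $|b''(x)|\le8/x^2$.

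Finally,
$$x\varphi'(x)=\tfrac mx\big(1-\tfrac1x\big)^{m-1},\qquad x^2\varphi''(x)=\tfrac{m(m-1)}{x^2}\big(1-\tfrac1x\big)^{m-2}-2x\varphi'(x).$$
The stated approximations hold uniformly for bounded $m/x$, and both sides are uniformly small for large $m/x$. Now (4) follows from (3) and $|b_k|,|e_k|\le1$. ∎

**Proof of Lemma 4.2.** The generating functions of $K$ satisfy $G_0(z)=z^n$ and
$$G_{m+1}=G_m+p(1-z)G_m'=p(1-z)^{1+1/p}\frac d{dz}\big[(1-z)^{-1/p}G_m\big].$$
The bracket tends to $0$ as $z\to-\infty$, because $1/p>n$. By Rolle's theorem and induction, $G_m$ has $n$ zeros in $(-\infty,0]$, counted with multiplicity. This gives the Bernoulli representation.

Since $|1-2p_i|\le e^{-2p_i(1-p_i)}$, we have $|\mathbb E[(-1)^K]|\le e^{-2\operatorname{Var}K}$. Put $a=(1-p)^m$. Then
$$\operatorname{Var}K=na(1-a)-n(n-1)\big(a^2-(1-2p)^m\big).$$
For $n\ge2$ we have $a^2-(1-2p)^m\le mp^2(1-p)^{2m-2}$ and $(n-1)p\le1-p$. So the subtracted term is at most $na\,\mathbb P(N=1)$, and $\operatorname{Var}K\ge na\,\mathbb P(N\ge2)$. ∎

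**Proof of Proposition 4.3.** We start with (6). If $m\le0.8k\log k$, both $\gamma_j$ and $\gamma_k$ are at most $\exp(-k^{0.19})$ for large $k$. Otherwise, the derivative of $xe^{-m/x}$ is $(1+m/x)e^{-m/x}=O(k^{-0.79})$ for $|x-k|\le k^{2/3}$. This proves (6).

*Small orders: $m\le k^{3/5}$.* Let $\Pi$ be the partition of the items by aisle. It has $J$ blocks, and we put $W=m-J$. Given $\Pi$, the last non-empty aisle holds a uniformly chosen block. So $\beta(\Pi)=\mathbb E[2A-1\mid\Pi]$ does not depend on $k$, and
$$0\le\beta\le\min\{1,W/J\}\le2W/m.$$
A given partition has probability $k(k-1)\cdots(k-J+1)/k^m$. Replacing $k$ by $k+1$ multiplies this by
$$\frac{(1-1/(k+1))^m}{1-J/(k+1)}=1+O\Big(\frac Wk+\frac{m^2}{k^2}\Big).$$
The variable $W$ is at most the number of pairs of items that share an aisle, which is a sum of pairwise independent indicators. Hence $\mathbb E[W]\le m^2/k$ and $\mathbb E[W^2]\le m^2/k+m^4/k^2$. It follows that
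$$e_{k+1}-e_k=O(m/k^2+m^3/k^3)=O(k^{-6/5}),$$
and likewise for $e_k-e_{k-1}$. Thus $\Delta^2(e_k/k)=o(k^{-2})$. Since $k\gamma_k(m)=o(1)$, (5) follows.

*Larger orders.* We claim that, for $m\ge\frac12k^{3/5}$,
$$e_k=(-1)^k\gamma_k(m)\big(1+O(1/\log k)\big)+O(k^{-3/2}).\tag{10}$$
Applying this at $k-1,k,k+1$ and using (6) gives (5) for $m>k^{3/5}$.

Condition on $U$. The other $m-1$ items are uniform on $(0,U)$, which contains $n=k^+-1$ complete aisles, each hit with probability $p=1/(kU)$. Lemma 4.2 applies, and $J=n+1-K$.

Let $m\le0.8k\log k$. The event $U<0.95$ has probability $0.95^m=O(k^{-3/2})$. Outside it, $n\,\mathbb P(N=0)\mathbb P(N\ge2)$ is at least a constant times $m^2/k$ if $m\le k$, and at least a constant times $k^{0.15}$ if $m>k$. So both $e_k$ and $\gamma_k(m)$ are $O(k^{-3/2})$.

Let $\lambda=m/k>0.8\log k$, and put $Y=k(1-U)$. Then $\mathbb P(Y>2)\le e^{-2\lambda}\le k^{-1.6}$ and $\mathbb E[Y]\le1/\lambda$. On $Y\le2$ we have $n=k+O(1)$ and $p=1/k+O(k^{-2})$, so that
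$$\sum p_i=n(1-p)^{m-1}=ke^{-\lambda}+O(k^{-1/2}),$$
$$\sum p_i^2=n^2(1-p)^{2m-2}-n(n-1)(1-2p)^{m-1}=O\big(k(1+\lambda)e^{-1.9\lambda}\big)=O(k^{-1/2}).$$
Therefore $\mathbb E[(-1)^K\mid U]=\gamma_k(m)(1+O(k^{-1/2}))$ on $Y\le2$. If $Y<1$, then $n+1=k$ and $A=1-Y$. Hence in all cases $|(-1)^{n+1}(2A-1)-(-1)^k|\le2Y$. Averaging over $U$ proves (10). ∎

**Proof of Lemma 4.4.** The function
$$\lambda^2h'(\lambda)=2-2\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2$$
is positive and increasing. So $h$ is increasing, and convex in $1/\lambda$. Concavity in $\lambda$ is equivalent to the classical inequality $(\sinh x/x)^3\ge\cosh x$. Next,
$$h=2\int_0^1\frac{1-q^s}{1-q}\,ds-1,$$
and the integrand has non-negative Taylor coefficients in $1-q$. So $h$ is convex in $q$.

Let $X$ be exponential with mean $\nu$, and let the order size be Poisson with mean $X$. Conditioned on the order being non-empty, which has probability $\nu/\mu$, this is the law of $M$. Give empty orders $Z_k=0$.

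Given $X$, the aisles are independent, and each is empty with probability $q=e^{-\lambda}$, where $\lambda=X/k$. So $J$ is odd with probability $(1-(2q-1)^k)/2$. Given also the set of non-empty aisles, $A$ has mean $1/(1-q)-1/\lambda=(1+h(\lambda))/2$. Integrating over $X$ gives the first form of (7). The second follows from
$$\int_0^\infty e^{-y\lambda}(1-e^{-\lambda})h(\lambda)\,d\lambda=\tau(y).$$

The formula for $c_k$ is $\sum_{j<k}\mathbb P(k^+>k-j)$, with $1-P_M(1-x)=\mu x/(1+\nu x)$. Finally, $b_k=(\mu/\nu)\mathbb E[(1-e^{-X})h(X/k)]$ is convex in $k$, so $c_k$ is concave by (3). ∎

## B Proofs of statements: Section 5

**Proof of Theorem 5.1.** By Lemma 4.1, $-k^2\Delta^2\varphi(k)=2C_k+o(1)$ and $\Delta^2(b_k/k)=O(k^{-3})$. Averaging (5) over $m$ and substituting in (3) gives (8).

If $k$ is optimal, then $f_k\le f_{k-1}$, and (4) yields $\varepsilon=O(1/k)$. Hence $\Delta^2f_k=\Delta^2s_k+O(k^{-3})$. Since $C_k$ is bounded, this is negative for large odd $k$ with $\theta_k\ge C_k+\delta$, which contradicts optimality. ∎

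**Proof of Theorem 5.2.** Note that $u\to1$. Put
$$\varepsilon_k=\frac{s_{k-1}-s_k}{c_k-c_{k-1}}=O(1/k).$$
The layout $k$ is at least as good as both its neighbours precisely when $\varepsilon_{k+1}\le\varepsilon\le\varepsilon_k$. By (4) and (8), this interval has the stated positive length. Take any $\varepsilon$ in it. We show that $\varepsilon>0$ and that $f_j>f_k$ whenever $|j-k|\ge2$.

*Nearby layouts.* For $|j-k|\le k^{2/3}$ we have $C_j=C+o(1)$, and $\theta_j=\theta_k+o(1)$ by (6). So $k^2\Delta^2f_j$ is bounded below by a positive constant on this window. The claim follows inside the window. At both of its ends, $f_j-f_k$ is at least a constant times $k^{-2/3}$.

*Intermediate layouts.* Put $F(x)=1-\varphi(x)+\varepsilon ux$. By (3), $f_j=F(j)+O(1/k)$ for $j\ge k/2$. So at both ends of the window, $F$ also exceeds $F(k)$ by a constant times $k^{-2/3}$. By Lemma 4.1 and $C>0$, the function $F$ is convex on $[(1-\eta)k,(1+\eta)k]$ for some fixed $\eta\in(0,\frac12)$. This extends the claim to that range. Moreover, $F'$ vanishes somewhere in the window, so
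$$k\varepsilon\to\xi:=-\sigma'(1)>0.\tag{11}$$

*Distant layouts.* By (3), $f_j\ge1-\mathbb E[e^{-M/j}]+\varepsilon(uj-1)$. The monotone functions $x\mapsto1-\mathbb E[e^{-M/(kx)}]$ converge to the continuous function $\sigma$ on $[0,\infty]$, hence uniformly. So (11) gives, uniformly in $j\ge1$,
$$f_j\ge\sigma(j/k)+(\xi+o(1))\,j/k-o(1),\qquad f_k\to\sigma(1)+\xi.\tag{12}$$
By the tangent assumption, $f_j>f_k$ for $|j-k|\ge\eta k$. Note that (12) uses only (11), and no assumption on $\theta_k$. ∎

**Proof of Theorem 5.3(a).** Since $c_k$ is concave, it suffices to show that $D:=-(\nu/\mu)\Delta^2s_k$ is positive for odd $k$ with $3\le k\le\nu$.

*The case $k\ge5$.* Put $y=\nu/k\ge1$. Use $\lambda$ as the common integration variable in (7) for $k-1$, $k$ and $k+1$, and then substitute $\lambda=yt$. With $z=1-2e^{-yt}$, we obtain $D=G-H_1-H_2$, where
$$G=\frac1{2k}\int_0^\infty e^{-t}h(yt)\,z^{k-1}\big(e^{t/(2k)}+ze^{-t/(2k)}\big)^2dt,$$
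$$H_1=\frac{2\nu}{(\nu+k)((\nu+k)^2-1)},\qquad H_2=\frac1k\int_0^\infty e^{-t}h(yt)\big(\cosh(t/k)-1\big)\,dt.$$

The weight $e^{-t}(\cosh(t/k)-1)$ has mass $1/(k^2-1)$ and mean $3+2/(k^2-1)\le37/12$. We have $h(37/12)<0.45$, and $h(y\lambda)\le yh(\lambda)$ by concavity. Jensen's inequality then gives
$$k^2(H_1+H_2)\le\frac{100}{99}\,\frac{2y}{(1+y)^3}+\frac5{24}\min\{1,0.45y\}.$$
The right-hand side is convex on $[1,20/9]$ and decreasing afterwards. Its values at $1$ and $20/9$ are $0.3462\ldots$ and $0.3425\ldots$. Hence $k^2(H_1+H_2)<0.347$.

The integrand of $G$ is non-negative because $k-1$ is even. For $t>\log2$ it increases with $y$. We restrict to this range, set $y=1$ and integrate with respect to $z$. Using $e^s+ze^{-s}\ge(1+z)\cosh s$ and $\cosh^2s\ge1+s^2$, we find
$$k^2G\ge\int_0^1kz^{k-1}\Big(\frac{1+z}2\Big)^2h(t)\Big(1+\frac{t^2}{4k^2}\Big)dz,\qquad t=\log\frac2{1-z}.$$
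The last three factors are non-negative, increasing and convex in $z$, by Lemma 4.4. The same then holds for their products.

For $k\ge7$, drop the last factor and apply Jensen's inequality to the density $kz^{k-1}$, whose mean is at least $7/8$. This gives
$$k^2G\ge(15/16)^2\,h(\log16)>0.36.$$
For $k=5$, the weight $5z^4((1+z)/2)^2$ has mass $71/84$, and under it $(1-z)/2$ has mean $83/1136$. With $t_0=\log(1136/83)$, Jensen's inequality gives
$$k^2G\ge\tfrac{71}{84}\,h(t_0)\big(1+t_0^2/100\big)>0.355.$$
In both cases $D>0$.

*The case $k=3$.* Put $d=1/\nu\le1/3$. The polynomials $\sum\alpha_iq^i$ for $2$, $3$ and $4$ aisles are $2q$, $1-2q+4q^2$ and $4q-8q^2+8q^3$. So (7) gives
$$\begin{aligned}\nu D={}&2\tau(3d)-4\tau(1+3d)-2\tau(1+2d)-4\tau(1+4d)-\frac{2d}{(1+2d)(1+3d)(1+4d)}\\&+8\tau(2+3d)+8\big(\tau(2+4d)-\tau(3+4d)\big).\end{aligned}$$
Since $\tau'(y)=-1/(y(y+1))^2$, the second line decreases in $d$.

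Differentiate the five terms on the first line with respect to $d$, and multiply by $d^2(1+3d)^2$. The first gives $-2/3$. For $d\le1/3$, the other four are respectively at most
$$\frac{12d^2}{(2+3d)^2}\le\frac4{27},\qquad\frac{d^2(1+3d)^2}{(1+d)^2(1+2d)^2}\le\frac9{100},\qquad\frac{4d^2}{(1+2d)^2}\le\frac4{25},\qquad\frac{d^2}{1+2d}\le\frac1{15}.$$
The last bound uses $\sum_{i=2}^4id/(1+id)<3/2$. These four numbers add up to less than $1/2$, so $\nu D$ decreases in $d$. At $d=1/3$ it equals $0.0093\ldots>0$. ∎

**Proof of Theorem 5.3(b).** By (a), we only need to consider $k>\mu-1$. Let $\mu\to\infty$ with $(k/\mu-1)\log\mu\to t\in[0,\infty)$. Then $\Lambda$ is standard exponential, $\sigma(x)=1/(1+x)$ is strictly convex, and $C=1/8$.

Let $\zeta$ be an independent standard exponential variable. Then
$$\theta_k=k\,\mathbb P\big(M>k\log(2k/\zeta)\big).$$
Given $\zeta$, the right-hand side is $(1+o(1))\,k(\zeta/2k)^{k/\mu}\to\zeta e^{-t}/2$. It is bounded by a constant times $1+\zeta^2$, because $\mathbb P(M>x)\le2e^{-x/\mu}$. So $\theta_k\to e^{-t}/2$.

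Theorem 5.1 now excludes odd $k$ when $t<\log4$, and Theorem 5.2 shows that $k$ is attainable when $t>\log4$. Passing to subsequences makes the exclusion uniform on compact subsets of $[0,\log 4)$. ∎

**Proof of Corollary 5.3.1.** By Theorem 5.3(a) we may assume that $t:=\nu/k<1$. The two heuristics have the same pick times and cross-aisle distance. We measure the within-aisle distance in aisle lengths.

Under S-shaped routing its mean is at least $\mathbb E[J]=\mu/(1+t)$. Under largest gap routing the distance is at most $2+2\sum_{i=1}^k(1-D_i)$, where $D_i$ is the largest gap in aisle $i$. Lemma 4.8 of Engels et al. (2022a) states that $\mathbb E[D_i]=\int_0^1P_M(1-x/k)|\log x|\,dx$. The saving is therefore at least $\mu\chi(t)-2$, where
$$\chi(t)=\frac1{1+t}-2\int_0^1\frac{x|\log x|}{1+tx}\,dx.$$
On $[0,1]$ we have $\chi'\le-\frac14+\frac29<0$. Hence $\chi(t)\ge\chi(1)=\pi^2/6-3/2>1/7$, and the saving is positive for $\mu\ge14$. ∎

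**Proof of Theorem 5.4.** It suffices to consider sequences with $\mu\to\infty$ and $k/\mu\to a<\infty$.

For $a>0$ and finite $r$, we have $1-\sigma(x)=\psi(rax)$ with $\psi(y)=(y/(1+y))^r$. Here
$$\frac{y\psi'}{\psi}=\frac r{1+y},\qquad\frac{\psi''}{\psi}=\frac{r(r-1-2y)}{y^2(1+y)^2}.$$
For $r=\infty$, we have $1-\sigma(x)=e^{-1/(ax)}$. In both cases $\sigma$ is strictly convex beyond a point and concave before it, where the concave part may be empty. Moreover, $\sigma(1)-\sigma'(1)<1$ if $a>1-1/r$, and $\sigma(1)-\sigma'(1)>1$ if $a<1-1/r$.

If $a>1-1/r$, then $1$ lies in the strictly convex part. The tangent at $1$ is below $\sigma$ at both ends of the concave part, and hence throughout it. So the tangent assumption of Theorem 5.2 holds, and $C>0$.

*(i)* Suppose that $k\ge3$ is optimal and $a<1-1/r$, so that $r>1$.

If $a>0$, then $k\varepsilon$ is bounded by (4). Let $\xi$ be a limit point. Comparison with $\lceil xk\rceil$ aisles shows that $\sigma(x)+\xi x$ is minimal at $x=1$. So $\xi=-\sigma'(1)$, and letting $x\to0$ gives $\sigma(1)-\sigma'(1)\le1$. This is a contradiction.

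If $a=0$, then $\varphi(k)=o(k/\mu)$. Indeed, $\varphi(k)$ is at most $(rk/(\mu-1))^r$ for finite $r$, and at most $e^{-(\mu-1)/k}$ for $r=\infty$. Thus $\liminf s_k\ge1$, whereas $s_{\lceil\mu\rceil}$ has a limit below $1$. The inequality $f_k\le f_{\lceil\mu\rceil}$ then forces $\liminf\varepsilon\mu>0$. On the other hand, $s_2\le1$, and $c_k-c_2\ge uk-2\ge k/4$ eventually. So $f_k\le f_2$ gives
$$\varepsilon k/4\le1-s_k\le\varphi(k)=o(k/\mu),$$
which is again a contradiction.

*(ii)* Let $k\ge3$ be odd and $a<1/r$. If $k$ stays fixed, then $s_k\to1+1/k>s_2$ and $c_k\ge c_2$, so $k$ is not attainable. If $k\to\infty$, the tail of the gamma distribution gives $\mathbb P(M\ge k\log k)\ge k^{-ra-o(1)}$, and Corollary 5.1.1 applies.

*(iii)* Let $a>\max\{1/r,1-1/r\}$. Choose $t<r$ and $\beta<1$ with $ta\beta>1$. The expectation $\mathbb E[e^{tM/\mu}]$ stays bounded, so
$$\theta_k\le k\,\mathbb P(M>\beta k\log k)+k\exp(-2k^{1-\beta})\to0.$$
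Theorem 5.2 applies. ∎

## C Proofs of statements: Section 7

**Proof of Theorem 7.1.** By Erlang's formula,
$$\frac1{2c^2g(\rho)}=1-\rho+(1-\rho)^2\sum_{i=1}^{c-1}a_i\rho^{-i}$$
for certain constants $a_i>0$. So $g$ is smooth and increasing on $[0,1)$.

Put $\ell=L/v$, and let $f_j^*$ denote $f_j$ for the size-biased order size. The two moments of $T_j$ are
$$m_1(j)=\mu\mathbb E[P]+\ell f_j,\qquad m_2(j)=\mathbb E\Big[\Big(\sum_iP_i\Big)^2\Big]+2\ell\mu\mathbb E[P]f_j^*+\ell^2\mathbb E[Z_j^2].$$

*The second moment.* Use the mixed Poisson representation of Lemma 4.4 with $j$ aisles, and condition on $X$. Write $q=e^{-X/j}$, $h=h(X/j)$ and $\omega=\varepsilon j$. Put $N=k^+-1$ and $Y=J/j+\varepsilon N$. For an empty order, set $N$, $A$ and $U$ equal to zero. The moments $u_i=\mathbb E[U^i]$ do not depend on $j$. All error terms below are uniform in $X$. We have
$$\mathbb E[Z_j^2]=\mathbb E[Y^2]+\frac hj\Big(\mathbb E[Y]-\mathbb E[(-1)^JY]\Big)+O(j^{-2}).$$
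Independence of the aisles and (2) give
$$\mathbb E[J^2]=j^2(1-q)^2+jq(1-q),\qquad\mathbb E[JN]=\mathbb E[N]+(1-q)\mathbb E[N^2],$$
$$\mathbb E[N]=ju_1+O(1),\qquad\mathbb E[N^2]=j^2u_2-j(1+h)u_1+O(1).$$
Next, write $Y=1+\omega-(j-J)/j-\varepsilon(j-N)$. Here $\mathbb E[(-1)^J(j-J)]=jq(2q-1)^{j-1}$ and $\mathbb E[j-N]\le1/(1-q)$. Since $h\le1-q$, this yields
$$h\,\mathbb E[(-1)^JY]=(1+\omega)h(2q-1)^j+O\big((1+\omega)/j\big).$$
Together,
$$\mathbb E[Z_j^2]=(1-q)^2+2\omega(1-q)u_2+\omega^2u_2+\frac\Psi j-\frac{1+\omega}j\,h(2q-1)^j+O\Big(\frac{(1+\omega)^2}{j^2}\Big).\tag{13}$$
Here $\Psi$ is a fixed polynomial in $q,h,u_1,\omega$, of degree two in $\omega$. As functions of a real variable $j$, we have $q',h'=O(1/j)$ and $q''=O(1/j^2)$. Averaging over $X$ and multiplying by $\mu/\nu$ returns us to geometric order sizes.

*Exclusion of odd $k$.* Suppose that there is a sequence of counterexamples with $\mu\to\infty$. After passing to a subsequence, one of three cases applies.

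First, let $k$ be fixed. In $L^2$, the within-aisle term of $Z_j$ tends to $1+\mathbb 1\{j\text{ odd}\}/j$, and $k^+-1$ tends to $j-1$. The same holds under size-biasing. So $f_k-f_{k-1}$, $f_k^*-f_{k-1}^*$ and $\mathbb E[Z_k^2]-\mathbb E[Z_{k-1}^2]$ are polynomials in $\varepsilon$ whose coefficients have positive limits. Hence $R_{k-1}<R_k$.

Second, let $k\to\infty$ and $\varepsilon k\to\infty$. The same three differences are eventually positive, by (4) and (13). Again $R_{k-1}<R_k$.

Third, let $k\to\infty$ with $\varepsilon k$ bounded. Choose the time unit so that $m_1(k)=1$. Then $\alpha\le c$, $\mu\mathbb E[P]\le1$, $\ell\le1/s_k\le2$ and $m_2(k)=O(1)$. By (4) and (13), the first differences of $m_1$ and $m_2$ around $k$ are $O(\ell/k)$.

Since $k\le(1-\delta)\mu$, we have $\theta_k\ge e^{-2}k(1-1/\mu)^{k\log k}\to\infty$. By (8), eventually
$$\Delta^2m_1(k)\le-\ell\theta_k/k^2.$$
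Applying (8) to the size-biased distribution gives $\Delta^2f_k^*\le O(k^{-2})$.

In (13), the term containing $(2q-1)^j$ is non-positive for the even values $j=k\pm1$. For $j=k$ it is at least $-O(k^{-2})$. Indeed, $h(2q-1)^k\le0$ if $q\le\frac12$, and $h(2q-1)^k\le(1-q)(2q-1)^k=O(1/k)$ otherwise. The remaining terms of (13) have second differences $O(k^{-2})$. Thus
$$\Delta^2m_2(k)\le O(\ell/k^2).$$

Now $R=\Phi(m_1,m_2)$ with $\Phi(x,y)=x+\alpha g(\alpha x/c)y$. Near $(m_1(k),m_2(k))$ we have $\partial_x\Phi\ge1$ and $0\le\partial_y\Phi=O(1)$, and the second derivatives are bounded because $\rho_k\le\rho_0$. Taylor's theorem gives
$$\Delta^2R_k\le\frac\ell{k^2}\big(-\theta_k+O(1)\big)<0.$$
So one of the neighbours of $k$ is better, a contradiction.

*The converse.* The proof of Theorem 5.4(iii) with $r=1$ shows that Theorem 5.2 applies. Hence $k$ is the unique minimizer of $m_1$ for some $\varepsilon$. Since $m_1(j)\to\infty$ as $j\to\infty$, we have $\inf_{j\ne k}m_1(j)>m_1(k)$. Finally, $R_j\ge m_1(j)$ for all $j$, while $R_k\to m_1(k)$ as $\alpha\to0$. ∎
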